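# The number of clusters in regularized k-means clustering and its iterated logarithmic growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized k-means clustering places a group lasso penalty on the cluster centers in order to discard variables. This article asks how many clusters the method returns when no limit is put on their number. For a penalty that does not vanish, the answer is of order $\log\log n$, even when the dimension grows polynomially with the sample size $n$. If one variable is selected, the number is $2\log_2\log n+O(1)$, whatever the distribution and the penalty level. If $d$ variables are selected, the coefficient of $\log\log n$ exceeds $1/\log\varphi$, where $\varphi$ is the golden ratio, and is at most $2d/\log(d+1)$. The upper bound is optimal within a factor of two for every $d$. The cluster sizes decay doubly exponentially, and the bounds also hold for the local optima found by a merge-and-split algorithm. For a small penalty $\lambda$ in fixed dimension $p$, the number of clusters is of order $\lambda^{-2p/(p+4)}+\log\log n$.

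**AMS 2000 subject classifications:** Primary 62H30.

**Keywords and phrases:** K-means, group lasso, number of clusters, diverging dimension, quantization.

## 1. Introduction

K-means clustering needs the number of clusters $K$ as an input. Without that restriction, its optimal solution puts each observation in a cluster of its own. For high-dimensional data, Sun, Wang and Fang [13] added a group lasso penalty on the centers to remove redundant variables, and kept $K$ as a separate tuning parameter. Their penalty has a side effect. A center is charged the same amount however few observations it serves, so small clusters are expensive. It is then natural to ask whether this penalty already determines the number of clusters, and what that number is.

The existing theory of the method takes $K$ as given. It includes the consistency results of [13], the oracle inequalities of [8], and the consistency results for a fixed penalty level in [12], where the dependence of the shrinkage on cluster size is also noted. The number of clusters has been studied for criteria that charge for the partition itself, such as [7]. For an entropy penalty, [5] showed that the tails of the distribution decide whether an optimal quantizer has finitely many cells. For the posterior mode of a Gaussian Dirichlet process mixture, [10] showed that boundedly many clusters meet any fixed ball. The group lasso is different because a center close to the grand mean is almost free. To our knowledge, no nontrivial bound on its number of clusters was known.

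In this article, we show that the number of clusters diverges at the exact order $\log\log n$. The mechanism is simplest on the line. An interval of length $r$ next to the grand mean has first moment of order $r^2$, and it pays to give it a center at distance of order $r^2$. That center leaves an interval of length about $r^2$ unclaimed, and the process repeats until the sample is exhausted. In higher dimensions, a merging inequality shows that centers of roughly similar size form nearly obtuse angles, so there are few of them. A splitting inequality shows that the sizes cannot decrease faster than a Fibonacci-type recursion allows.

Section 2 recalls the method, and section 3 derives the two inequalities. The main results are in section 4. Section 5 treats small penalties, section 6 gives consequences for tuning, and section 7 is a discussion. The assumptions and the proofs of the theorems are in the Appendix.

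## 2. Regularized k-means clustering

Let $X_1,\dots,X_n$ be a random sample in $R^p$, and let $Y_i=X_i-\bar X$. For a partition $\mathcal A=\{\mathcal A_1,\dots,\mathcal A_N\}$ of the $Y_i$ into nonempty clusters, the criterion of [13] is

$$W(\mathcal A)=\min_{C_1,\dots,C_N}\ \frac1n\sum_{k=1}^N\sum_{Y_i\in\mathcal A_k}\|Y_i-C_k\|^2+\sum_{j=1}^p\lambda_j\|C_{(j)}\|,\tag{1}$$

where $C_{(j)}=(C_{1j},\dots,C_{Nj})^T$ and $\lambda_j>0$. The minimizing centers are unique, and $C_k$ will always denote them. The set of selected variables is $S=\{j:C_{(j)}\ne0\}$, and $d=|S|$. We regard the centers as vectors in $R^S$.

Regularized k-means minimizes $W$ over partitions with $N\le K$. Empty clusters can be ignored, as they receive the center zero and cost nothing. An *unrestricted minimizer* is a minimizer for $K=n$. We write $W_0=n^{-1}\sum_i\|Y_i\|^2$ for the value of the objective when all centers vanish.

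## 3. Merging and splitting clusters

Fix a partition $\mathcal A$. For $j\in S$, put

$$a_j=\frac{\lambda_j}{2\|C_{(j)}\|},\qquad \langle x,y\rangle_a=\sum_{j\in S}a_jx_jy_j,\qquad s_k=\|C_k\|_a .$$

For a set $U$ of observations, let $\pi(U)=|U|/n$ and $z(U)=n^{-1}\sum_{Y_i\in U}(Y_{ij})_{j\in S}$, and define

$$g(U)=\max_{c\in R^S}\big\{2\langle z(U),c\rangle-\pi(U)\|c\|^2-\|c\|_a^2\big\}=\sum_{j\in S}\frac{z_j(U)^2}{a_j+\pi(U)} .\tag{2}$$

Write $\pi_k=\pi(\mathcal A_k)$, $z_k=z(\mathcal A_k)$, $M_{kj}=n^{-1}\sum_{Y_i\in\mathcal A_k}|Y_{ij}|$ and $M_j=\sum_kM_{kj}$. The first lemma combines the center update of [12] with the usual quadratic majorization of a penalty, as in [3].

**Lemma 3.1.** *For $j\in S$ and every $k$,*

$$z_{kj}=(a_j+\pi_k)C_{kj},\qquad g(\mathcal A_k)=s_k^2+\pi_k\|C_k\|^2,\qquad W_0-W(\mathcal A)=\sum_k\pi_k\|C_k\|^2.\tag{3}$$

*Every other partition $\mathcal A'$ satisfies*

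$$W(\mathcal A')-W(\mathcal A)\le\sum_kg(\mathcal A_k)-\sum_lg(\mathcal A'_l).\tag{4}$$

The first identity in (3) is the stationarity condition for (1), and the other two follow by substitution. For (4), use $\lambda_jt\le a_jt^2+\lambda_j^2/(4a_j)$, which is an equality at $t=\|C_{(j)}\|$. Giving the clusters of $\mathcal A'$ the centers that attain (2) yields
$$W(\mathcal A')\le W_0+\sum_{j\in S}\frac{\lambda_j^2}{4a_j}-\sum_lg(\mathcal A'_l),$$
with equality when $\mathcal A'=\mathcal A$.

**Lemma 3.2.** *If $j\in S$ for some partition, then $\lambda_j<\sqrt2M_j$. Conversely, if $\lambda_j<\sqrt2M_j$, the partition by the sign of variable $j$ has $W\le W_0-(M_j-\lambda_j/\sqrt2)^2$.*

Indeed, (3) gives $\sum_kz_{kj}^2>\lambda_j^2/4$ for $j\in S$. Since the data are centered, the positive $z_{kj}$ sum to at most $M_j/2$, and so do the absolute values of the negative ones. Hence $\sum_kz_{kj}^2\le M_j^2/2$. For the converse, use the centers $\pm(M_j-\lambda_j/\sqrt2)$ on the $j$-th axis. Thus, for every $K\ge2$, the optimal centers all vanish exactly when $\lambda_j\ge\sqrt2M_j$ for all $j$. A related sufficient condition is Proposition 2.1 of [8].

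Call a partition *locally optimal* if

(a) each observation is at least as close to its own center as to any other center and to the origin;

(b) merging two clusters does not decrease $W$;

(c) splitting a cluster by the sign of one variable does not decrease $W$.

Every unrestricted minimizer is locally optimal, since a new center at the origin is free. The same holds for a minimizer over $N\le K$ that uses fewer than $K$ clusters.

**Lemma 3.3.** *For a locally optimal partition, $k\ne l$ and $j\in S$,*

$$2\langle C_k,C_l\rangle_a\le\pi_k\|C_l\|^2+\pi_l\|C_k\|^2,\tag{5}$$
$$2\langle C_k,C_l\rangle_a\le s_l^2+\pi_l\|C_k-C_l\|^2,\tag{6}$$
$$M_{kj}^2\le2(a_j+\pi_k)\big(s_k^2+\pi_k\|C_k\|^2\big).\tag{7}$$

To see this, note that (b) and (4) give $g(\mathcal A_k\cup\mathcal A_l)\le g(\mathcal A_k)+g(\mathcal A_l)$. At $c=C_k+C_l$, the expression maximized in (2) for the union equals
$$\|C_k+C_l\|_a^2+(\pi_k-\pi_l)(\|C_k\|^2-\|C_l\|^2),$$
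which gives (5). The choice $c=C_k$ gives (6). Next split $\mathcal A_k$ into $U_+$ and $U_-$ by the sign of variable $j$, allowing one part to be empty. Then $z_j(U_+)-z_j(U_-)=M_{kj}$, so (c) and (4) give
$$g(\mathcal A_k)\ge g(U_+)+g(U_-)\ge\frac{M_{kj}^2}{2(a_j+\pi_k)},$$
which is (7).

When all $\pi_k$ are negligible, $\sum_kg(\mathcal A_k)$ is a sum of squared first moments. This is the functional in the propeller problem of Khot and Naor [6], and (5) is a perturbed form of the merging argument used in that setting.

A locally optimal partition can be found by adding merge and split moves, which are common for ordinary k-means [9], to the iteration of [13].

**Algorithm 1** (Regularized k-means without $K$).

*Step 1.* Partition the data by the sign of a variable maximizing $M_j-\lambda_j/\sqrt2$.

*Step 2.* Compute the centers from (1). If (a), (b) or (c) fails, make the corresponding reassignment, merge or split, and repeat this step. Observations reassigned to the origin form a new cluster.

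Each move strictly decreases $W$, so the algorithm terminates.

## 4. The number of clusters

Assumptions (i)–(iii) in the Appendix require sub-Gaussian data of polynomial dimension, with low-dimensional marginal densities that are bounded, and bounded away from zero near the mean. They also require $\lambda_j\ge\lambda_0$ for all $j$ and $M_j-\lambda_j/\sqrt2\ge\gamma$ for some $j$, where $\lambda_0,\gamma>0$ are fixed. No uniqueness, margin or Hessian condition is needed.

Let $\beta_d=(d+1)^{1/(2d)}$, and let $\theta_d>1$ be the solution of

$$\theta=\sum_{i=1}^d\theta^{-i}+\theta^{-d}.\tag{8}$$

When $d$ increases by one, the right side increases by $\theta^{-d-1}(2-\theta)$, and it tends to $1/(\theta-1)$. Hence $\theta_d$ increases from $\theta_1=\sqrt2$ to $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *Under Assumptions (i) and (ii), there are constants $d_0$ and $B$ such that, for large $n$, the following holds with probability at least $1-n^{-2}$. For all weights satisfying (iii), every locally optimal partition with $W\le W_0-\gamma^2$ has $1\le d\le d_0$ and*

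$$\frac{\log\log n}{\log\theta_d}-B\ \le\ N\ \le\ \frac{2d}{\log(d+1)}\log\log n+B.$$

*In particular, $|N-2\log_2\log n|\le B$ whenever $d=1$.*

By Lemma 3.2, Theorem 1 applies to every unrestricted minimizer and to every output of Algorithm 1. As it is uniform in the weights, they may depend on the data. For standard normal data on the line, it shows that every fixed $\lambda<2/\sqrt\pi$ produces $2\log_2\log n+O(1)$ clusters. For $\lambda>2/\sqrt\pi$, all centers eventually vanish.

The next result describes the individual clusters.

**Theorem 2.** *In the setting of Theorem 1, number the clusters so that $s_1\ge\dots\ge s_N$. Then, for every $k$, both $\pi_k$ and $\|C_k\|$ lie between $\exp(-B\theta_d^k)$ and $B\exp(-\beta_d^k/B)$.*

For $d\ge2$ the two coefficients in Theorem 1 differ. The growth of the upper one with $d$ cannot be avoided.

**Theorem 3.** *For every $d\ge1$, there are a distribution on $R^d$ satisfying (i) and (ii) and a number $\lambda>0$ with the following property. If all $\lambda_j=\lambda$ and $n$ is large, then with probability at least $1-n^{-2}$, (iii) holds, and every unrestricted minimizer selects all $d$ variables and has*

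$$N=\frac{d+1}{\log(d+1)}\log\log n+O(1).$$

TABLE 1. *Coefficients of $\log\log n$*

| $d$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Lower bound in Theorem 1 | 2.89 | 2.38 | 2.23 | 2.08 |
| Attained in Theorem 3 | 2.89 | 2.73 | 2.89 | 4.59 |
| Upper bound in Theorem 1 | 2.89 | 3.64 | 4.33 | 8.34 |

## 5. Small penalties

The constant in Theorem 1 depends on $\lambda_0$. In fixed dimension, the joint dependence on the penalty and the sample size can be determined. This also covers penalties that tend to zero.

**Theorem 4.** *Let $p$ be fixed, and let $X_1$ have a bounded density with bounded support that is bounded away from zero near the mean. Let all $\lambda_j=\lambda$, and put $Q=\lambda^{-2p/(p+4)}$. There is a constant $B$ such that, for large $n$, with probability at least $1-n^{-2}$, for all $\lambda$ with $B\le Q\le n/\log n$, every unrestricted minimizer satisfies*

$$B^{-1}(Q+\log\log n)\le N\le B(Q+\log\log n).$$

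The term $Q$ balances the quantization error $N^{-2/p}$ against a penalty of order $\lambda\sqrt N$. The second term counts the centers that accumulate at the grand mean.

## 6. Selection of tuning parameters

Let $W_K^*$ be the minimum of $W$ over partitions with $N\le K$, for weights that do not depend on $K$.

**Corollary 1.** *On the event of Theorem 1, for weights satisfying (iii) and $K\ge2$:*

1. *If $K\le\log\log n/\log\varphi-B$, every minimizer uses all $K$ clusters.*
2. *If $K\ge\log\log n/\log\beta_{d_0}+B$, the minimizers are exactly the unrestricted minimizers.*
3. *$W_K^*-W_n^*\le B\exp(-\beta_{d_0}^K/B)$.*

In [13], $K$ is chosen by minimizing the instability of [14] over a range fixed by the user. By the second statement, the exact fit to a random sample stops changing once $K$ reaches a multiple of $\log\log n$, so a larger range supplies no new candidates. The third statement contrasts with the unpenalized population criterion, which decreases only like $K^{-2/p}$ for the distributions of Theorem 4 [4].

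## 7. Discussion

The group lasso penalty almost determines the number of clusters. It reduces that number from $n$ to the order of $\log\log n$, but does not keep it bounded. In particular, the number of nonempty clusters is not a consistent estimate of the number of components of a Gaussian mixture. The additive constants have not been optimized and may dominate at practical sample sizes. For $d\ge2$, we have not determined the exact range of possible coefficients, nor whether $N/\log\log n$ converges for a given smooth density.

## Appendix

**Assumptions.** The positive numbers $\alpha,\sigma,L,\tau,\lambda_0,\gamma$ are fixed, and $d_0=\lceil8\sigma^2/\lambda_0^2\rceil$.

(i) $p\le n^\alpha$, $EX_1=0$, and $Ee^{\langle u,X_1\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

(ii) For every set $T$ of at most $d_0$ variables, $(X_{1j})_{j\in T}$ has a density that is at most $L$ everywhere and at least $1/L$ on $[-\tau,\tau]^T$.

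(iii) $\lambda_j\ge\lambda_0$ for all $j$, and $M_j-\lambda_j/\sqrt2\ge\gamma$ for some $j$.

The Gaussian mixtures simulated in [13] satisfy (i) and (ii), with constants that do not depend on the number of noise variables.

The following statements hold together with probability $1-O(n^{-3})$.

(E1) $\max_j|\bar X_j|\le n^{-1/3}$, and the sample covariance matrix of any $d_0+1$ or fewer variables has operator norm at most $2\sigma^2$.

(E2) For $|T|\le d_0$, the empirical and true probabilities under $(X_{ij})_{j\in T}$ of any ball, or any rectangular box of arbitrary orientation, differ by at most $n^{-1/3}$.

(E3) $|Y_{ij}|\ge n^{-\alpha-4}$ for all $i,j$.

Here (E1) follows from the sub-Gaussian and Bernstein inequalities, and (E2) from the Vapnik–Chervonenkis inequality [2], each with a union bound. For (E3), conditioning on the other observations gives $P(|Y_{ij}|\le t)\le4Lt$. We work on this event throughout. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on the fixed numbers above, unless stated otherwise.

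**Proof of Theorems 1 and 2.**

*Step 1: basic bounds.* For $T\subset S$ with $|T|\le d_0+1$, the Cauchy–Schwarz inequality and (E1) give $\sum_{j\in T}z_{kj}^2\le2\sigma^2\pi_k$. Summing over $k$ and using $\sum_kz_{kj}^2>\lambda_0^2/4$ shows that $|T|\le d_0$. Hence $d\le d_0$. Relabel the variables so that $S=\{1,\dots,d\}$ and $a_1\le\dots\le a_d$.

Lemma 3.2 gives $\lambda_j\le2\sigma$ on $S$. Comparison with $C_{(j)}=0$ in (1) gives $\lambda_j\|C_{(j)}\|\le2\sigma^2$. By (3), $\sum_j\|C_{(j)}\|^2\ge\gamma^2$. Therefore $d\ge1$ and

$$a_1\asymp1,\qquad |C_{kj}|\le\sigma/a_j,\qquad \sum_ks_k^2=\tfrac12\sum_j\lambda_j\|C_{(j)}\|\lesssim1.\tag{9}$$

Together with (3) and (7), these bounds imply

$$s_k^2\lesssim\|C_k\|\lesssim s_k,\qquad s_k^2\lesssim\|z_k\|^2\lesssim\pi_k,\qquad M_{kj}\lesssim\sqrt{a_j}\,s_k.\tag{10}$$

In particular, (E3) gives $s_k\gtrsim M_{k1}\ge n^{-\alpha-5}$. Call $h_k=\log(1/s_k)$ the *level* of cluster $k$. Then $h_1\le\dots\le h_N\lesssim\log n$.

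Let $m\le d$. By Markov's inequality, at least half of the observations in $\mathcal A_k$ satisfy $|Y_{ij}|\le2mM_{kj}/\pi_k$ for all $j\le m$. By (ii), (E2) and (10), $\pi_k\lesssim(\sqrt{a_m}s_k/\pi_k)^m+n^{-1/3}$. Thus

$$\pi_k\lesssim(\sqrt{a_m}\,s_k)^{m/(m+1)}+n^{-1/3}.\tag{11}$$

Taking $m=1$ and using the lower bound on $s_k$, we obtain $\pi_k\lesssim s_k^\kappa$ with $\kappa=1/(3\alpha+15)$.

*Step 2: a crude count.* At most $2m$ nonzero vectors in $R^m$ can have pairwise nonpositive inner products [11]. By compactness, there is $\epsilon=\epsilon(d_0)>0$ such that, for $m\le d\le d_0$:

(P) A family of unit vectors in $R^d$ has at most $2m$ members if their pairwise inner products, and the absolute values of their last $d-m$ coordinates, are all at most $\epsilon$.

Consider the unit vectors $e_k=(\sqrt{a_j}C_{kj}/s_k)_{j\le d}$. If $k\ne l$ and $h_k,h_l\ge u$, then (5) and (10) give

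$$\langle e_k,e_l\rangle\lesssim e^{-u}\big(\pi_ke^{h_k}+\pi_le^{h_l}\big).\tag{12}$$

For levels in $[u,(1+\kappa/2)u]$, the right side is $O(e^{-\kappa u/2})$. Once $u$ exceeds a constant, (P) shows that this interval contains at most $2d$ levels. By (9), only $O(1)$ levels lie below any given constant. Hence, for each fixed $H>1$,

$$\text{every interval }[u,Hu]\text{ with }u\ge1\text{ contains }O_H(1)\text{ levels}.\tag{13}$$

It follows that every unit interval contains $O(1)$ levels, so

$$\sum_{l>k}s_l\lesssim s_{k+1}.\tag{14}$$

*Step 3: ranges of constant effective dimension.* Let $N(v)$ be the number of levels not exceeding $v$. We shall prove that

$$\frac{\log v}{\log\theta_d}-O(1)\le N(v)\le\frac{\log v}{\log\beta_d}+O(1),\qquad1\le v\le\log n.\tag{15}$$

A barely selected variable has a large $a_j$ and matters only at high levels. To account for this, put $t_j=\min\{\max(\log a_j,1),v\}$ for $j\le d$, and $t_{d+1}=v$. Let $H$ be a large constant. Call $m\le d$ *long* if $I_m=[Ht_m,t_{m+1}/H]$ is nonempty. For such $m$,

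$$a_m\le e^{t_m},\qquad t_{m+1}\ge H^2,\qquad a_j\ge e^{t_{m+1}}\ \text{ for }m<j\le d.\tag{16}$$

Let $N_m$ be the number of levels in $I_m$, and let $\Delta_m=\log(t_{m+1}/t_m)$. Since $t_1\lesssim1$, (13) gives
$$N(v)=\sum_{m\text{ long}}N_m+O_H(1),\qquad\log v=\sum_{m\text{ long}}\Delta_m+O_H(1).$$
As $\theta_m$ increases and $\beta_m$ decreases with $m$, it suffices to show for long $m$ that

$$\frac{\Delta_m}{\log\theta_m}-O_H(1)\le N_m\le\frac{2m\Delta_m}{\log(m+1)}+O_H(1).\tag{17}$$

In the next two steps, the constants $D,D'$ and those hidden in $\lesssim$ do not depend on $H$.

*Step 4: the upper bound in (17).* If $h_k\in I_m$ and $H\ge3$, then $n^{-1/3}\le e^{-h_k}$. So (11) and (16) give
$$\pi_ke^{h_k}\lesssim\exp\{t_m+h_k/(m+1)\}.$$
For two levels in $I_m\cap[u,(m+1)(u-Dt_m)]$, inequality (12) now gives $\langle e_k,e_l\rangle\lesssim e^{-(D-1)t_m}$. We fix $D$ so that these inner products are at most $\epsilon$. For $j>m$, (9) and (16) give
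$$|e_{kj}|\le\sigma\exp(-t_{m+1}/2+t_{m+1}/H)\le\epsilon$$
when $H$ is large. By (P), each such window contains at most $2m$ levels.

The map $u\mapsto(m+1)(u-Dt_m)$ has a fixed point in $[0,2Dt_m]$ and multiplies the distance to it by $m+1$. If $H\ge2D+1$, its $i$-th iterate from $Ht_m$ is at least $(m+1)^it_m$. Thus at most $\Delta_m/\log(m+1)+1$ windows cover $I_m$, as required.

*Step 5: the lower bound in (17).* Put $h_l^+=\max(h_l,0)$ for $l\ge1$ and $h_l^+=0$ for $l\le0$. Let $k_1=N(t_{m+1}/H)$. We claim that, for $0\le k\le k_1$, cluster $k+1$ exists and

$$h_{k+1}^+\le\sum_{i=1}^mh_{k-i}^++h_{k-m}^++D't_m.\tag{18}$$

Write $y'$ for the first $m$ coordinates of $y\in R^d$. For $1\le l\le k$ and large $H$, (9) and (16) give
$$\sum_{j>m}a_jC_{lj}^2\le d\sigma^2e^{-t_{m+1}}\le s_l^2/2.$$
Hence $a_m\|C_l'\|^2\ge s_l^2/2$, and

$$\|C_l'\|\ge e^{-t_m-h_l^+}\ge e^{-2t_{m+1}/H}.\tag{19}$$

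For all integers $l\le k$, set $r_l=\frac14\min(\tau,1)e^{-t_m-h_l^+}$. This sequence is nonincreasing, and $r_l\le\|C_l'\|/4$ for $l\ge1$.

Any $i$ linear forms on an $i$-dimensional space are all nonpositive at some unit vector, because the map they define either has a kernel or is onto. We can therefore choose orthonormal vectors $w_m,w_{m-1},\dots,w_1$ in $R^m$, in this order, such that $\langle w_i,C_l'\rangle\le0$ whenever $\max(k-i,0)<l\le k$. Consider the box

$$R=\Big\{\sum_{i=1}^mx_iw_i:\ \frac{r_{k-i}}{2m}\le x_i\le\frac{r_{k-i}}m\Big\}\times[-\tau/2,\tau/2]^{d-m}.$$

Let $y\in R$ and $1\le l\le k$. Only terms with $k-i\ge l$ can contribute positively to $\langle y',C_l'\rangle$, and they have $x_i\le r_l/m$. By (9), (16) and (19), for large $H$,

$$\langle y,C_l\rangle\le r_l\|C_l'\|+O(e^{-t_{m+1}})<\|C_l\|^2/2.$$

Thus $y$ is strictly closer to the origin than to $C_l$. By (a), every observation whose selected coordinates lie in $R$ belongs to a cluster with index greater than $k$.

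The volume of $R$ is of order $\prod_{i=1}^mr_{k-i}$, which is $\gtrsim n^{-1/6}$ if $H\ge12d_0$. Its translate by the sample mean lies in $[-\tau,\tau]^d$. By (ii) and (E2), the fraction of observations in $R$ is $\gtrsim\prod_ir_{k-i}$. Each of them has $\|y'\|\ge r_{k-m}/(2m)$. So $k<N$, and (10) and (14) give

$$r_{k-m}\prod_{i=1}^mr_{k-i}\lesssim\sum_{l>k}\sum_{j\le m}M_{lj}\lesssim e^{t_m}s_{k+1}.$$

Taking logarithms proves (18), since $t_m\ge1$.

Put $q_l=h_l^++D't_m$ and $k_0=k_1-N_m$. Then $q_{k+1}\le\sum_{i=1}^mq_{k-i}+q_{k-m}$ for $k_0\le k\le k_1$, and $q_l\le(H+D')t_m$ for $l\le k_0$. Induction using (8) gives $q_l\le(H+D')t_m\theta_m^{\,l-k_0+m}$ for $k_0-m\le l\le k_1+1$. Therefore
$$t_{m+1}/H<q_{k_1+1}\le(H+D')\,t_m\,\theta_m^{N_m+m+1}.$$
This proves (17), and hence (15).

*Step 6: conclusion.* Since $h_N\lesssim\log n$, (13) gives $N=N(\log n)+O(1)$, and Theorem 1 follows from (15).

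For Theorem 2, take $v=\min\{\max(h_k,1),\log n\}$. Step 2 gives $N(v)=k+O(1)$, and $v\asymp\max(h_k,1)$. So (15) yields

$$\beta_d^k\lesssim\max(h_k,1)\lesssim\theta_d^k.\tag{20}$$

By Step 1, both $\pi_k$ and $\|C_k\|$ lie between constant multiples of $s_k^2$ and $s_k^\kappa$. □

**Proof of Theorem 3.** In this proof, $O(\cdot)$ depends only on $d$, except in the last paragraph. We take $\delta$ small in terms of $d$, and $n$ large in terms of all the parameters.

*The distribution.* Put $\lambda=\delta^2$ and $a=\lambda/(2\sqrt2)$. Let $u_1,u_2,\dots$ cycle through the $d+1$ unit vertices of a centered regular simplex. Distinct vertices have inner product $-1/d$, and $\max_t\langle y,u_t\rangle\ge\|y\|/d$ for all $y$. With $\nu$ the volume of the unit ball, define

$$\rho_t=\Big(\frac a{\nu\delta^{d+1}}\Big)^{1/d}\exp\{-\xi(d+1)^{t/(d+1)}\},\qquad\mu_t=\nu\delta^d\rho_t^{d+1},\qquad r_t=\mu_t/a .$$

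Then $\rho_{t+d+1}=\delta r_t$. The ball $V_t$ with center $\rho_tu_t$ and radius $\delta\rho_t$ has $\int_{V_t}x\,dx=\mu_tu_t$. Choose $\xi$ so large that $\rho_1\le1/20$, $\rho_{t+1}\le\delta^2\rho_t$, and the $V_t$ have total volume at most $\delta a/2$. In particular, $r_t\le\delta\rho_t$.

The *inner* part of the distribution has density $\varepsilon+\sum_t\mathbf 1_{V_t}$ on $\{\|x\|\le1/10\}$, where $\varepsilon=\min(\delta a/2,\ \delta\mu_{d+1},\ \delta^{2d+2})$. Its mass is at most $\delta a$. Spread the remaining mass uniformly over $2d$ balls of radius $\delta a$ around the signed unit coordinate vectors. Shift these *outer* balls by a common vector of norm $O(\delta a)$ so that the mean is zero. Assumptions (i) and (ii) hold. Since $M_j=1/d+O(\delta)$, so does (iii), with $\lambda_0=\lambda$ and $\gamma=1/(2d)$.

*The outer clusters.* Using the signed unit vectors and the origin as centers shows that a minimizer has $W\le\sqrt2d\lambda+O(\delta\lambda)$. Its mean squared error is thus $O(\delta^2)$, so it has a center within $O(\delta)$ of each signed unit vector. Also $\sum_j\|C_{(j)}\|\le\sqrt2d+O(\delta)$. It follows that $\|C_{(j)}\|=\sqrt2+O(\delta)$ for each $j$, and that all other centers have norm $O(\sqrt\delta)$.

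By (a), those $2d$ centers serve exactly the outer observations. Moreover $a_j=a(1+O(\delta))$. For every set $U$ of inner observations and every inner cluster $\mathcal A_k$, we therefore have

$$g(U)=(1+O(\delta))\|z(U)\|^2/a,\qquad\|C_k-z_k/a\|=O(\delta)\|z_k\|/a.\tag{21}$$

*The inner clusters.* Let $t^*$ be the last $t$ with $\mu_t\ge n^{-1/6}$, and put $\eta=1/(10d)$. We prove the following by induction on $t\le t^*$. There are distinct inner clusters, indexed by $l\le t$, such that cluster $l$ contains all observations from $V_l$ and its center $c_l$ satisfies $\|c_l-r_lu_l\|\le\eta r_l$. All other inner centers have norm at most $\eta r_t$.

The sets used below are formed from at most $d+3$ nested or disjoint balls. By (E1) and (E2), the errors from sampling and centering are $O(n^{-1/3})=o(\mu_t)$.

Assume the statement for $t-1$, where nothing is assumed if $t=1$. Let $U$ be the union of the inner clusters other than the first $t-1$. An observation $Y$ from $V_t$ is strictly closer to the origin than to any $c_l$ with $l<t$. Indeed, if $u_l\ne u_t$, then $\langle Y,c_l\rangle<0$. If $u_l=u_t$, then $l\le t-d-1$ and $\|Y\|\le2\rho_t\le2\delta r_l$. So $U$ contains all observations from $V_t$. By induction, it contains none from earlier balls.

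The other members of $U$ contribute $O(\delta\mu_t)$ to $n^{-1}\sum\|Y_i\|$. For the later balls, the contribution is $O(\rho_{t+1}^{d+1})=O(\delta\mu_t)$. For the region of density $\varepsilon$, it is $O(\delta\mu_t)$ when $t\le d+1$, by the choice of $\varepsilon$. When $t>d+1$, let $Y\in U$ have center $c$. Choose $l\in\{t-d-1,\dots,t-1\}$ with $\langle Y,u_l\rangle\ge\|Y\|/d$. By (a),
$$2\|Y\|r_l(1/d-2\eta)\le2\langle Y,c_l-c\rangle\le\|c_l\|^2\le(1+\eta)^2r_l^2.$$
Thus $\|Y\|\le dr_{t-d-1}=d\rho_t/\delta$. The contribution is again $O(\delta\mu_t)$, because $\varepsilon(\rho_t/\delta)^{d+1}=O(\delta\mu_t)$.

It follows that $\|z(U)-\mu_tu_t\|=O(\delta\mu_t)$ and $\sum_{\mathcal A_k\subset U}\|z_k\|\le(1+O(\delta))\mu_t$. Merging all clusters in $U$ cannot decrease $W$, so (4) and (21) give
$$\sum_{\mathcal A_k\subset U}\|z_k\|^2\ge(1-O(\delta))\mu_t^2.$$
The largest of these $\|z_k\|$ is therefore at least $(1-O(\delta))\mu_t$, and the others sum to $O(\delta\mu_t)$. By (21), the corresponding center $c_t$ is within $O(\delta r_t)$ of $r_tu_t$, and the others have norm $O(\delta r_t)$.

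For $Y$ from $V_t$, the quantity $2\langle Y,c\rangle-\|c\|^2$ equals $(2+O(\delta))\rho_tr_t$ at $c=c_t$ and is $O(\delta\rho_tr_t)$ at those other centers. So $Y$ belongs to cluster $t$. The constants do not depend on $t$, and a small $\delta$ closes the induction.

Finally, $\log(1/\mu_t)\asymp(d+1)^{t/(d+1)}$, so $t^*=(d+1)\log\log n/\log(d+1)+O(1)$. The remaining inner centers have norm at most $r_{t^*}$, so their levels are of order $\log n$. By (13) there are $O(1)$ of them, and $N=t^*+O(1)$. □

**Proof of Theorem 4.** Here constants depend on the distribution but not on $\lambda$. We may assume that the mean is zero and that the density is bounded below on $[-\tau,\tau]^p$. We use (E1)–(E3) with $d_0=p$ and $\alpha=1$. The relative Vapnik–Chervonenkis inequality [2, Theorem 5.1] also gives, with probability $1-O(n^{-3})$, for all boxes $R$,

$$n^{-1}|\{i:Y_i\in R\}|\lesssim\operatorname{vol}(R)+(\log n)/n.\tag{22}$$

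First we determine the $a_j$. Note that $\lambda\sqrt Q=Q^{-2/p}$. Using a grid of mesh $Q^{-1/p}$ as centers gives $W\lesssim Q^{-2/p}$. A fixed fraction of the observations lie in $[\tau/4,\tau/2]^p$. By Markov's inequality, half of these are within $O(Q^{-1/p})$ of their centers. By (22), each center accounts for at most $O(n/Q)$ of them. For large $Q$, there are thus $\gtrsim Q$ centers with all coordinates at least $\tau/8$.

Hence $N\gtrsim Q$ and $\|C_{(j)}\|\gtrsim\sqrt Q$ for every $j$. Since also $\lambda\|C_{(j)}\|\le W$, we obtain, using (7),

$$a_j\asymp a:=Q^{-(p+2)/p},\qquad M_{kj}\lesssim(a+\pi_k)\|C_k\|.\tag{23}$$

By (23), (E3) and (3), $n^{-6}\lesssim\|C_k\|\lesssim1$. The centers therefore occupy $O(\log n)$ dyadic shells $\{r<\|c\|\le2r\}$.

Next we prove the upper bound. If $k\ne l$ and $\|C_k-C_l\|_a\le s_l/4$, then (6) gives $\pi_l\|C_k-C_l\|^2\ge s_l^2/2$. So in all cases $\|C_k-C_l\|\gtrsim\|C_l\|\min\{1,(a/\pi_l)^{1/2}\}$. Packing disjoint balls around the centers in one shell gives

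$$\sum_{l\text{ in the shell}}\min\{1,(a/\pi_l)^{p/2}\}\lesssim1.\tag{24}$$

Call a cluster *heavy* if $\pi_l>a$ and *light* otherwise. By (23), Markov's inequality and (22), the heavy clusters in the shell of radius $r$ have total mass $O(r^p+(\log n)/n)$. By Hölder's inequality and (24), their number is at most

$$\Big(\sum\pi_l/a\Big)^{\frac p{p+2}}\Big(\sum(a/\pi_l)^{p/2}\Big)^{\frac2{p+2}}\lesssim Q\Big(r^p+\frac{\log n}n\Big)^{\frac p{p+2}}.$$

Summing over the shells gives $O(Q)$ heavy clusters.

By (24), each shell contains $O(1)$ light clusters. This finishes the upper bound if $Q\ge\log n$. Otherwise $a\ge(\log n)^{-3}$. There are $O(\log Q)$ light clusters with $\|C_k\|\ge a^2$. For the other light clusters, (23), Markov's inequality and (22) give $\pi_k\lesssim(a\|C_k\|)^{1/2}+(\log n)/n$. Hence
$$\pi_k/a\lesssim\|C_k\|^{1/4}+n^{-1/3}\lesssim\|C_k\|^\kappa,\qquad\kappa=1/18.$$
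If two of them have $\log(1/\|C_k\|)$ in $[u,(1+\kappa/2)u]$, then (5) gives $\langle e_k,e_l\rangle\lesssim e^{-\kappa u/2}$. For large $Q$ and $u\ge2\log(1/a)$, property (P) allows at most $2p$ clusters in such an interval. As $O(\log\log n)$ intervals suffice, the upper bound follows.

It remains to show that $N\gtrsim\log\log n$. Order the centers by decreasing norm, and put $x_k=\max\{1,\log(1/\|C_k\|)\}$, so that $x_1\lesssim1$. Suppose $x_k\le(\log n)/(6p)$, and let $r=\min(\tau,1)e^{-x_k}/(4\sqrt p)$. By (E2), a fraction $\gtrsim r^p$ of the observations lie in $[r/2,r]^p$. By (a), they belong to clusters with index greater than $k$. So $k<N$, and (23) gives
$$r^{p+1}\lesssim\sum_{l>k}M_{l1}\lesssim N\|C_{k+1}\|.$$
Thus $x_{k+1}\le(p+1)x_k+\log N+O(1)$. Iterating up to the first index with $x_k>(\log n)/(6p)$ gives $\log n\lesssim(p+1)^N\log N$, which proves the claim. □

**Proof of Corollary 1.** By Lemma 3.2, $W_K^*\le W_0-\gamma^2$. A minimizer with $N<K$ is locally optimal, so the lower bound in Theorem 1 gives the first statement. Under the second condition, an unrestricted minimizer has at most $K$ clusters. So the two problems have the same value and the same solutions.

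For the third statement, take an unrestricted minimizer. If $N\le K$, there is nothing to prove. Otherwise merge its clusters $K,\dots,N$. By (4), (10) and (14), $W$ increases by at most $\sum_{k\ge K}g(\mathcal A_k)\lesssim s_K^2$. Now apply (20). □
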